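\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent{\it Step #1:}}

\begin{document}

\title{\bf Networks with Infinite Feedback Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which networks can be stabilized against Lipschitz uncertainty of every size. The model is that of Li and Shi (2017): scalar nodes share one unknown nonlinearity and interact in discrete time through a known weighted adjacency matrix. Every node is actuated, its internal and external states are measured, and feedback is deterministic. We prove that, with global information, the feedback capacity is infinite if and only if some nonempty set of columns of the matrix sums to zero. All Laplacians and all graphs with a sink have this property, and deciding it is NP-complete. We then locate the limit of feedback on these networks. Apart from an explicit class of nilpotent matrices, for which zero input suffices, the critical growth of the slope of the nonlinearity is a constant times
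\[
\log|x|/\log\log|x|.
\]
For one node with a self arc of weight $a$, accompanied by $k\geq1$ isolated nodes, the constant is exactly $k/|a|$, and it is attained. Finally, when each node sees only the exact states and inputs of itself and its neighbors, the capacity is infinite if and only if the column condition holds within every strongly connected component.
\end{abstract}

\section{Introduction}

\subsection{Background}
A controller that learns a plant while regulating it can cope with only so much uncertainty. Xie and Guo \cite{XG} made this precise for the scalar system
\[
x(t+1)=f(x(t))+u(t)+w(t)
\]
with unknown $f$ and bounded $w$. One feedback law stabilizes all $f$ of generalized Lipschitz constant at most $L$ exactly when $L<3/2+\sqrt2$. A finite limit also holds for systems of higher order \cite{ZG}. Recently Liu \cite{Liu} proved that fully coupled systems in $\mathbb{R}^d$ have a critical constant, which is at most $3/2+\sqrt2$ and tends to $1$ as $d\to\infty$. Yao \cite{Yao} showed that six stored observations suffice throughout the scalar stabilizable range.

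Li and Shi \cite{LS} introduced a network version, in which $n$ copies of the same unknown $f$ are coupled by a matrix $A$. They call the critical Lipschitz constant the feedback capacity. With global information, they show that it is at least $(3/2+\sqrt2)/\|A\|_\infty$. For strongly connected graphs with weights of one sign, they show that it is at most $4/\|A\|_\sharp$, where $\|A\|_\sharp$ is the least modulus of a nonzero weight. They also give a lower bound for local information, and they leave open how the capacity depends on a given graph.

\subsection{Motivation}
All these critical constants are finite. In the scalar case the reason is that the only way to measure $f$ at a new point is to move the state there, and the unknown value then drives the state further away. A network need not behave like this. Since its nodes share $f$, data gathered at one node are useful at another, as noted in \cite[Example~2]{LS}. Moreover, the outputs of several nodes can cancel before they affect any state.

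We therefore ask: (i) For which networks is the feedback capacity \emph{infinite}? (ii) On such a network, what limits feedback in place of a Lipschitz constant? (iii) Does infinite capacity survive when information is local?

\subsection{Main Results}
We answer these questions for the model of \cite{LS} with known weights and deterministic feedback. Call a nonempty set of nodes \emph{silent} if the corresponding columns of $A$ sum to zero.
\begin{itemize}
\item[(i)] With global information, the capacity is infinite if and only if there is a silent set. No assumption on signs or connectivity is needed.
\item[(ii)] Networks with a silent set are of two kinds. Those that collapse under a simple merging procedure are stable with zero input, even for slopes of order $|x|^{1/n}$. For all others, slopes up to $L\log|x|/\log\log|x|$ can be handled with global information when $L$ is small, and cannot when $L$ is large. For a family of graphs that includes one self arc with isolated nodes, we find the critical $L$ exactly.
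\item[(iii)] With local information, which includes the exact inputs of the neighbors, the capacity is infinite if and only if every strongly connected component, taken as a network of its own, has a silent set.
\end{itemize}
In particular, the centralized capacity can be infinite while the distributed capacity is finite.

\subsection{Paper Organization}
Section~\ref{sec:model} fixes the model and the uncertainty classes. The theorems are stated in Section~\ref{sec:results}, the controllers are built in Section~\ref{sec:laws}, and the proofs occupy Section~\ref{sec:proofs}. Section~\ref{sec:concl} lists what remains open.

\medskip
\noindent{\em Notation}: For vectors, $\|\cdot\|$ is the maximum norm, and $\|A\|_\infty$ is the induced matrix norm. The indicator vector of a set $S$ is $\one_S$, and $\one$ is the all-ones vector. Scalar functions, including $\lfloor\cdot\rfloor$, act on vectors entrywise. We write $|Z|$ for the Lebesgue measure of $Z\subset\mathbb{R}$, and $(a)^+=\max\{a,0\}$. Logarithms are natural.

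\section{The Model}\label{sec:model}

\subsection{Network Dynamics and Feedback Laws}
Let $V=\{1,\dots,n\}$, and let $A=(a_{ij})$ be a nonzero real $n\times n$ matrix. There is an arc from $j$ to $i$ when $a_{ij}\ne0$, and self arcs are allowed. The neighbors of $i$ form the set $N_i=\{j:a_{ij}\neq0\}$. A \emph{sink} is a node whose column is zero. The internal states $x(t)\in\mathbb{R}^n$ and external states $z(t)\in\mathbb{R}^n$ obey
\begin{equation}\label{eq:model}
\begin{aligned}
z(t+1)&=f(x(t))+e(t),\\
x(t+1)&=Az(t+1)+u(t)+w(t),
\end{aligned}
\end{equation}
with $z(0)=0$. The function $f:\mathbb{R}\to\mathbb{R}$ is unknown. The disturbances satisfy $\|e(t)\|\le e_*$ and $\|w(t)\|\le w_*$ for unknown constants $e_*,w_*$.

\begin{definition}
A \emph{global law} gives $u(t)$ as a function of $x(s),z(s)$ for $s\le t$ and $u(s)$ for $s<t$. It is a \emph{local law} if each $u_i(t)$ depends only on the entries of these vectors indexed by $N_i\cup\{i\}$.
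\end{definition}

These are the network flow and the local flow of \cite[Definition~1]{LS}. We study a given network, so both kinds of law may be designed with knowledge of $A$.

\subsection{Function Spaces}
As in \cite{XG,LS}, let $\F_L$ consist of the functions with
\[
\lim_{\alpha\to\infty}\ \sup_{\xi,\xi'\in\mathbb{R}}\frac{|f(\xi)-f(\xi')|}{|\xi-\xi'|+\alpha}\le L.
\]
It contains all $L$-Lipschitz functions. We also need a slightly larger scale of spaces. Put
\[
\lambda(r)=\frac{\log r}{\log\log r}\quad(r\ge \mathrm{e}^{\mathrm{e}}),\qquad
\lambda(r)=\mathrm{e}\quad(0\le r\le \mathrm{e}^{\mathrm{e}}).
\]
This function is nondecreasing and unbounded. Let $\G_L$ consist of the functions for which there is a constant $c\geq 0$ with
\begin{equation}\label{eq:G}
|f(\xi)-f(\xi')|\le L\,\lambda\big(\max\{|\xi|,|\xi'|\}\big)\,|\xi-\xi'|+c,\qquad \xi,\xi'\in\mathbb{R}.
\end{equation}
Every $f\in\F_L$ satisfies $|f(\xi)-f(\xi')|\le(L+1)|\xi-\xi'|+c$ for some $c$. Since $\lambda(r)\to\infty$, enlarging $c$ gives
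\begin{equation}\label{eq:incl}
\F_L\subset\G_{L'}\qquad\text{for all }L\geq0\text{ and }L'>0.
\end{equation}

\subsection{Network Stabilizability}
\begin{definition}
A law \emph{stabilizes} a class of functions if $x$, $z$ and $u$ are bounded for every $f$ in the class, every $x(0)$, and all bounded disturbances. We set
\begin{align*}
C(A)&=\sup\{L\geq0:\text{some global law stabilizes }\F_L\},\\
C_{\rm loc}(A)&=\sup\{L\geq0:\text{some local law stabilizes }\F_L\},\\
C_\lambda(A)&=\sup\{L\geq0:\text{some global law stabilizes }\G_L\}.
\end{align*}
\end{definition}
All functions considered here are bounded on bounded sets. By \eqref{eq:model}, it is therefore enough to bound $x$.

\section{Network Stabilizability Theorems}\label{sec:results}

\subsection{Infinite Capacity with Global Information}
A nonempty set $S\subseteq V$ is \emph{silent} if $A\one_S=0$. Thus a silent set exists exactly when
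\[
\delta(A):=\min_{\emptyset\ne S\subseteq V}\|A\one_S\|
\]
vanishes. If all nodes of a silent set sit at one point, they measure $f$ there, and their contributions cancel in every state equation.

\begin{theorem}[Infinite Capacity]\label{thm:global}
$C(A)=\infty$ if and only if $A$ has a silent set. More precisely:
\begin{itemize}
\item[(i)] If $A$ has a silent set, one global law stabilizes $\bigcup_{L\geq0}\F_L$.
\item[(ii)] Otherwise, no global law stabilizes $\F_L$ for $L\ge4n/\delta(A)$.
\end{itemize}
\end{theorem}

For weights of one sign, the capacity is thus infinite exactly when there is a sink. It is also infinite whenever all rows of $A$ sum to zero, since then $V$ is silent. For general signs the condition is hard to test, as the Appendix shows.

\begin{corollary}\label{cor:np}
For matrices with entries in $\{-1,0,1\}$, either $C(A)\le4n$ or $C(A)=\infty$. Deciding whether $C(A)=\infty$ is NP-complete.
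\end{corollary}

\subsection{The Limit of Feedback beyond Lipschitz Growth}
Add a fictitious node $0$, and give every vector in $\mathbb{R}^n$ a zeroth entry equal to $0$. In a partition of $\{0,\dots,n\}$, call a block \emph{free} if it does not contain $0$. Let $\Pi_0$ be the partition into singletons. Put $i$ and $j$ in the same block of $\Pi_{\nu+1}$ exactly when
\[
(A\one_S)_i=(A\one_S)_j\quad\text{for every free block $S$ of }\Pi_\nu.
\]
The rule resembles the balance condition for synchrony in coupled cell networks \cite{SGP}.

If $\Pi_\nu$ is coarser than $\Pi_{\nu-1}$, its free blocks are unions of free blocks of $\Pi_{\nu-1}$, so $\Pi_{\nu+1}$ is coarser than $\Pi_\nu$. Hence blocks only merge, and $\Pi_{n+1}=\Pi_n$.

\begin{definition}
The matrix $A$ is \emph{collapsible} if $\Pi_n$ has a single block. Otherwise we set
\[
\gamma(A)=\min_{i,j}\ \max_S\big|(A\one_S)_i-(A\one_S)_j\big|,
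\]
where $i,j\in\{0,\dots,n\}$ lie in different blocks of $\Pi_n$ and $S$ ranges over its free blocks.
\end{definition}

The equality $\Pi_{n+1}=\Pi_n$ gives $\gamma(A)>0$. Acyclic graphs are collapsible, because a node joins the block of $0$ once all its neighbors have done so. Collapsible matrices are nilpotent, because $A$ maps vectors constant on the blocks of $\Pi_\nu$ to vectors constant on those of $\Pi_{\nu+1}$. They also have a silent set: take a free block of the last partition that has one. Hence exactly one case of the next theorem applies to each network.

\begin{theorem}[Three Classes of Networks]\label{thm:three}\mbox{}
\begin{itemize}
\item[(i)] If $A$ has no silent set, then $C_\lambda(A)=0$.
\item[(ii)] If $A$ has a silent set and is not collapsible, then
\[
1/\|A\|_\infty\le C_\lambda(A)\le 4n^3/\gamma(A).
\]
\item[(iii)] If $A$ is collapsible, then $C_\lambda(A)=\infty$. In fact $u\equiv0$ stabilizes every $f$ that satisfies \eqref{eq:G} for some $L$ and $c$ with $(1+r)^{1/n}$ in place of $\lambda(r)$.
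\end{itemize}
\end{theorem}

\noindent{\bf Example 1.} The matrices
\[
\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad
\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
\begin{pmatrix}1&-1\\1&-1\end{pmatrix}
\]
belong to cases (i), (ii) and (iii), respectively. They have the same graph and the same absolute weights. The first and third are nilpotent and are transposes of each other. So neither the absolute weights nor the spectrum determines the class. \hfill$\square$

\medskip
When the silent sets come from sinks, the constant can be located more precisely.

\begin{theorem}[Sharp Constant]\label{thm:sharp}
Suppose that all arc weights have the same sign and that there are exactly $k\ge1$ sinks. Suppose also that every non-sink has an arc to a non-sink, possibly itself. Then some global law stabilizes $\G_L$ if $L\le k/\|A\|_\infty$, and none does if $L>k/\|A\|_\sharp$.

If moreover every arc has weight $a$ and every node has at most one neighbor, then some global law stabilizes $\G_L$ if and only if
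\[
L\le k/|a|.
\]
\end{theorem}

In contrast with the constants of \cite{XG,Liu}, the critical value itself is stabilizable.

\medskip
\noindent{\bf Example 2.} Let $n\ge2$, and let $a_{11}=a$ be the only nonzero weight. Then
\[
C(A)=\infty,\qquad C_\lambda(A)=(n-1)/|a|.
\]
This graph is the one used in \cite[Section~5.1.3]{LS} to prove necessity of the bound $(3/2+\sqrt2)/\|A\|_\infty$, on the ground that isolated nodes reveal nothing about $f$. Their external states $z_i(t+1)=f(x_i(t))+e_i(t)$ are part of the network flow, however. That argument therefore applies when $n=1$ or when these external states are not measured, but not to the model as stated with $n\ge2$. The sufficiency results of \cite{LS} are unaffected. \hfill$\square$

\subsection{Infinite Capacity with Local Information}
For a strongly connected component $K$ with $n_K$ nodes, let $A_K$ be the principal submatrix of $A$ indexed by $K$. A single node without a self arc has $A_K=0$, and so is silent for $A_K$.

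\begin{theorem}[Local Information]\label{thm:local}
$C_{\rm loc}(A)=\infty$ if and only if every $A_K$ has a silent set. More precisely:
\begin{itemize}
\item[(i)] If every $A_K$ has a silent set, one local law stabilizes $\bigcup_{L\geq0}\F_L$.
\item[(ii)] If some $A_K$ has none, no local law stabilizes $\F_L$ for $L\ge4n_K/\delta(A_K)$.
\end{itemize}
\end{theorem}

In Example~2 this gives $C_{\rm loc}(A)\le4/|a|$, although $C(A)=\infty$.

\medskip
\noindent{\bf Example 3.} Let $A\ne0$ be a Laplacian: its rows sum to zero and its nonzero off-diagonal entries have one sign. The set $V$ is silent, and $A$ is not nilpotent because its trace is nonzero. Hence $C(A)=\infty$ and $0<C_\lambda(A)<\infty$.

If $S$ is silent for $A_K$, the rows indexed by $K\setminus S$ show that no arc leads from $S$ to $K\setminus S$, so $S=K$. In turn, $K$ is silent for $A_K$ exactly when no arc enters $K$. Therefore $C_{\rm loc}(A)=\infty$ if and only if no arc joins two different components. \hfill$\square$

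\section{Stabilizing Feedback Laws}\label{sec:laws}

\subsection{Global Feedback}\label{sec:globallaw}
The controller uses the silent sets to tabulate $f$ on a very large interval $[-R,R]$, and makes no attempt to regulate the network in the meantime. It then uses the table to keep all states in that interval.

A rough count explains the function $\lambda$. For slope $\ell$, the table needs about $\|A\|_\infty\ell$ entries. With $k$ disjoint silent sets this takes $m\approx\|A\|_\infty\ell/k$ steps, during which errors grow by a factor of about $m^m$. They stay small compared with $R$ as long as $m$ is at most about $\log R/\log\log R$.

Cancellation by a nearest-neighbor estimate comes from \cite{XG}, and keeping one observation per cell of a grid appears in \cite{Sok}. Restarting after a failed test is standard in switching control \cite{FB}. Identification by inputs that dwarf an unstable transient is used for linear systems in \cite{CH}.

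Let $S_1,\dots,S_k$ be pairwise disjoint silent sets, and pick $i_b\in S_b$. The law works in rounds, and the first round starts at time $0$. If round $j$ starts at time $t_0$, put
\[
R=3^{\,j+2+\|\lfloor x(t_0)\rfloor\|},\qquad
m=\Big\lceil\Big(1+\frac1{\log\log R}\Big)\lambda(R)\Big\rceil,\qquad H=m+2n+1.
\]
Cut $[-R,R]$ into $km$ equal cells. Label their midpoints $\mu_{b,s}$, where $1\le b\le k$ and $n<s\le n+m$. For $0\le s\le H$ let
\[
v_s=\begin{cases}\sum_{b=1}^k\mu_{b,s}\one_{S_b},&n<s\le n+m,\\ 0,&\text{otherwise.}\end{cases}
\]

\noindent[{\bf Scan}] Apply $u(t_0+s-1)=v_s$ for $s=1,\dots,H$.

\medskip
\noindent[{\bf Estimator}] For $\xi\in\mathbb{R}$ let $\widehat f(\xi)=\lfloor z_{i_b}(t_0+s+1)\rfloor$, where $\mu_{b,s}$ is the midpoint nearest to $\xi$. Ties go to the left.

\medskip
\noindent[{\bf Feedback}] From time $t_0+H$ until the next round starts, apply $u(t)=-A\widehat f(x(t))$.

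\medskip
\noindent[{\bf Restart}] If there is a first time $t\ge t_0+H$ with $\|\lfloor x(t)\rfloor\|>R$, start round $j+1$ at time $t+n$.

\medskip
The rounding and the pauses of length $n$ serve only the local implementation below.

\begin{proposition}\label{prop:law}
This law stabilizes $\G_L$ for $L=k/\|A\|_\infty$.
\end{proposition}

\subsection{Local Feedback}\label{sec:locallaw}
In the law above, $u_i(t)$ depends on two kinds of data only. These are the current states $x_j(t)$ with $j\in N_i$, and the integer vectors $\lfloor x(s)\rfloor$, $\lfloor z(s)\rfloor$ with $s\le t-n$. The integers can be passed along the arcs in the low-order digits of the inputs, a device that goes back to Bismut \cite{Bis} and to Sandell and Athans \cite{SA}.

Suppose that every $A_K$ has a silent set. A component with $A_K=0$ uses zero input. In any other component, let $u^\circ$ be the input prescribed by Section~\ref{sec:globallaw} for the $n_K$-node network $A_K$, with $k=1$.

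\medskip
\noindent[{\bf Message}] At time $t$, node $i\in K$ lists all integers $\lfloor x_j(s)\rfloor$, $\lfloor z_j(s)\rfloor$ with $j\in K$ that it knows, together with their labels. It encodes the list, by a fixed injective code, as a finite binary fraction $\sigma_i(t)\in[0,1)$.

\medskip
\noindent[{\bf Feedback}] Node $i$ applies $u_i(t)=\lfloor u_i^\circ(t)\rfloor+\sigma_i(t)$.

\medskip
Every node that has $i$ as a neighbor reads $\sigma_i(t)$ at time $t+1$. Since $K$ is strongly connected, the integers of time $s$ are known throughout $K$ by time $s+n_K$. Thus node $i$ can compute $u_i^\circ(t)$, and the law is local.

\section{Proofs of Statements}\label{sec:proofs}
For a function satisfying \eqref{eq:G}, or its variant in Theorem~\ref{thm:three}(iii), we write
\[
D=\|A\|_\infty\big(c+|f(0)|+2e_*+1\big)+w_*.
\]

\subsection{Proof of Proposition \ref{prop:law}}
Fix $f\in\G_L$ and the disturbance bounds. We show that a round never ends if its radius $R$ exceeds a number depending only on $n$, $k$ and $D$. Write $\lambda=\lambda(R)$ and $h=\log\log R$. Since $L\|A\|_\infty=k$,
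\begin{equation}\label{eq:lip}
\|A(f(x)-f(x'))\|\le k\lambda\|x-x'\|+c\|A\|_\infty,\qquad x,x'\in[-R,R]^n.
\end{equation}

\step{1} We bound the scan errors $y_s=x(t_0+s)-v_s$ for $0\le s\le H$. The sets $S_b$ are disjoint and silent, so for $n<s\le n+m$
\[
Af(v_s)=f(0)A\one+\sum_{b=1}^k\big(f(\mu_{b,s})-f(0)\big)A\one_{S_b}=f(0)A\one .
\]
For the other $s$ we have $v_s=0$, and again $Af(v_s)=f(0)A\one$. Hence, for $s<H$,
\[
y_{s+1}=A\big(f(v_s+y_s)-f(v_s)\big)+f(0)A\one+Ae(t_0+s)+w(t_0+s).
\]
If $\|y_s\|\le R/(km)$, then $v_s+y_s\in[-R,R]^n$. In that case \eqref{eq:lip} gives $\|y_{s+1}\|\le k\lambda\|y_s\|+D$, and since $k\lambda\ge2$,
\begin{equation}\label{eq:rec}
\|y_{s+1}\|+D\le k\lambda\big(\|y_s\|+D\big).
\end{equation}

The choice of $R$ ensures $\|y_0\|\le\log R$. Put $Y=(k\lambda)^H(\log R+D)$. We have $\log R=\lambda h$ and $\log\lambda=h-\log h$. Therefore, as $R\to\infty$,
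\[
\log Y=\lambda\Big(1+\frac1h\Big)(h-\log h+\log k)+O(h)=\log R-\lambda\log h+O(\lambda).
\]
For large $R$ this gives $Y\le R\mathrm{e}^{-\lambda}\le R/(km)$. Induction with \eqref{eq:rec} now shows that $\|y_s\|\le Y$ for all $s\le H$. In particular, all scanned states lie in $[-R,R]^n$, and so does $x(t_0+H)$.

\step{2} We show that the feedback keeps the state in this cube. Let $t\ge t_0+H$ and $\|x(t)\|\le R$. Each $x_i(t)$ is within $R/(km)$ of its nearest midpoint $\mu_{b,s}$. The point $x_i':=x_{i_b}(t_0+s)$ that was actually measured is within $Y$ of this midpoint, and $|\widehat f(x_i(t))-f(x_i')|\le e_*+1$. By \eqref{eq:lip},
\[
\|x(t+1)\|\le k\lambda\Big(\frac R{km}+Y\Big)+D
\le R\Big(1-\frac1{h+1}+k\lambda\mathrm{e}^{-\lambda}+\frac DR\Big).
\]
The last two terms in parentheses are $o(1/h)$, so $\|x(t+1)\|\le R$ for large $R$. As $R$ is an integer, no restart occurs.

Round $j$ has $R\ge3^{j+2}$, so there is a last round. In it, $\|x(t)\|\le R+1$ for all $t\ge t_0+H$. Hence $x$ is bounded. \hfill$\square$

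\subsection{Proof of Theorem \ref{thm:global} and Theorem \ref{thm:local}}

\subsubsection{Proof of Sufficiency}
Theorem~\ref{thm:global}(i) follows from Proposition~\ref{prop:law} and \eqref{eq:incl}.

For Theorem~\ref{thm:local}(i), use the law of Section~\ref{sec:locallaw}. Order the components so that all arcs between them point forward, and assume that all signals in the components before $K$ are bounded. The nodes of $K$ obey \eqref{eq:model} with matrix $A_K$, input $u^\circ$, and disturbances
\[
w_i(t)+\sum_{j\notin K}a_{ij}z_j(t+1)+\big(u_i(t)-u_i^\circ(t)\big),
\]
where $u^\circ=0$ if $A_K=0$. These disturbances are bounded, because $|u_i-u_i^\circ|\le1$. If $A_K=0$, the states in $K$ are therefore bounded. Otherwise they are bounded by Proposition~\ref{prop:law} and \eqref{eq:incl}. Induction over the components completes the proof.

\subsubsection{Proof of Necessity}
We extend $f$ outward with an unfavorable sign at each step, as in \cite{XG} and \cite[Theorem~2]{LS}. To control cancellations, we let $f$ vary on only one of the intervals between consecutive values of $|x_i(t)|$.

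\begin{lemma}\label{lem:escape}
Let $\delta(A)>0$, $L=4n/\delta(A)$, $M>0$ and $\|x(0)\|\ge2M$. For every global law there is an $L$-Lipschitz $f$, vanishing on $[-M,M]$, such that without disturbances $\|x(t+1)\|\ge2\|x(t)\|$ for all $t$.
\end{lemma}

\noindent{\it Proof.} Put $M_{-1}=M$ and $M_t=\|x(t)\|$. We construct an even function. Suppose that it has been fixed on $[-M_{t-1},M_{t-1}]$, that this interval contains all states before time $t$, and that $M_t\ge2M_{t-1}$. Then $x(t)$ and $u(t)$ are already determined.

The numbers $|x_i(t)|$ cut $[M_{t-1},M_t]$ into at most $n$ intervals. The longest one, $[a,b]$, has $b-a\ge M_t/(2n)$. Consider the two extensions
\[
f(\xi)=f(M_{t-1})\pm L\min\{(|\xi|-a)^+,\,b-a\},\qquad M_{t-1}\le|\xi|\le M_t.
\]
The two resulting values of $x(t+1)$ differ by $2L(b-a)A\one_S$, where $S=\{i:|x_i(t)|\ge b\}$ is nonempty. For one of the signs, therefore, $M_{t+1}\ge L(b-a)\delta(A)\ge2M_t$. Choose that sign and continue. Since $M_t\to\infty$, this defines $f$ on $\mathbb{R}$. \hfill$\square$

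\medskip
The lemma proves Theorem~\ref{thm:global}(ii). For Theorem~\ref{thm:local}(ii), suppose that a local law stabilizes $\F_L$ with $L\ge4n_K/\delta(A_K)$. Let $U$ be the set of nodes outside $K$ that have a path to $K$. All neighbors of nodes in $U$ lie in $U$, so the signals in $U$ do not depend on the rest of the network.

Take zero disturbances. For $f=0$ and $x(0)=0$, the states in $U$ remain in some interval $[-M,M]$ with $M>0$. The signals in $U$ are then the same for every $f$ that vanishes on $[-M,M]$ and every $x(0)$ that vanishes on $U$. In particular, $z_j\equiv0$ for $j\in U$. For such data the nodes of $K$ obey \eqref{eq:model} with matrix $A_K$, under one fixed global law for that network. Lemma~\ref{lem:escape} applied to $A_K$ gives an unbounded trajectory, a contradiction. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:three} and Theorem \ref{thm:sharp}}
Theorem~\ref{thm:three}(i) follows from Theorem~\ref{thm:global}(ii) and \eqref{eq:incl}. Proposition~\ref{prop:law} gives the lower bound in Theorem~\ref{thm:three}(ii). It also gives the positive part of Theorem~\ref{thm:sharp}, since each sink is a silent set. Under the additional hypothesis of that theorem, $\|A\|_\infty=\|A\|_\sharp=|a|$. It remains to treat collapsible networks and to prove the two upper bounds.

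\subsubsection{Collapsible Networks}
Let $A$ be collapsible, let $u\equiv0$, and let $f$ be as in Theorem~\ref{thm:three}(iii). Let $\Delta_\nu(t)$ be the largest value of $|x_i(t)-x_j(t)|$ over $i,j$ in a common block of $\Pi_\nu$, where $x_0\equiv0$. Then $\Delta_0(t)=0$ and $\|x(t)\|\le\Delta_n(t)$.

Form $\tilde x$ by replacing each $x_i(t)$ with the state of the least index in its block of $\Pi_\nu$. Then $\|\tilde x\|\le\|x(t)\|$ and $\|x(t)-\tilde x\|\le\Delta_\nu(t)$. The vector $A(f(\tilde x)-f(0)\one)$ is a linear combination of the vectors $A\one_S$ with $S$ free in $\Pi_\nu$. It is therefore constant on the blocks of $\Pi_{\nu+1}$. Comparing $x(t+1)$ with this vector gives
\[
\Delta_{\nu+1}(t+1)\le2L\|A\|_\infty\big(1+\|x(t)\|\big)^{1/n}\Delta_\nu(t)+2D.
\]
If $t\ge n$ and $\|x(s)\|\le M$ for all $s<t$, then $n$ applications of this inequality yield
\[
\|x(t)\|\le2D\big(1+2L\|A\|_\infty(1+M)^{1/n}\big)^{n-1}.
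\]
The right side is $o(M)$. Choose $M$ so large that it dominates both the right side and $\|x(0)\|,\dots,\|x(n-1)\|$. By induction, $\|x(t)\|\le M$ for all $t$. Since $\lambda(r)=O((1+r)^{1/n})$, this covers every $\G_L$ and proves Theorem~\ref{thm:three}(iii).

\subsubsection{A Preliminary Lemma}
The argument of Lemma~\ref{lem:escape} fails when there is a silent set, because the controller can then measure $f$ far beyond the other states. We must instead steer the states into the gaps between earlier measurements.

Let $Z$ be a nonempty finite union of compact intervals. Its \emph{gaps} are the bounded components of $\mathbb{R}\setminus Z$. For $r>0$ put
\[
Z^r=\{\xi:\dist(\xi,Z)<r\},\qquad
\Phi(Z,r)=\sum_{\text{gaps }g}\min\Big\{1,\frac{|g|}{2r}\Big\}.
\]
Roughly, $\Phi(Z,r)$ counts the gaps visible at scale $r$. It is nonincreasing in $r$.

\begin{lemma}\label{lem:gaps}\mbox{}
\begin{itemize}
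\item[(a)] Adding a compact interval to $Z$ increases the number of gaps by at most $1$, and $\Phi(Z,r)$ by at most $1$. It increases neither if the interval meets $Z$.
\item[(b)] If $Z$ has $N$ gaps, then $|Z^r|\le|Z|+2r(N+1)$.
\item[(c)] For every bounded interval $J$ and every $\beta>1$,
\[
|J\cap Z^r|\le|Z|+|J|/\beta+2r\big(\Phi(Z,r)-\Phi(Z,\beta r)+2\big).
\]
\end{itemize}
\end{lemma}

\noindent{\it Proof.} An interval that meets $Z$ can only shorten or remove gaps. A new point either splits one gap in two or creates one gap. Any interval can be added by first adding one of its points. This proves (a). Part (b) holds because $Z$ has $N+1$ components.

For (c), let $d_g\ge0$ be the contribution of the gap $g$ to $\Phi(Z,r)-\Phi(Z,\beta r)$. Then
\[
|g\cap Z^r|=\min\{2r,|g|\}=\min\{2r,|g|/\beta\}+2rd_g\le|g|/\beta+2rd_g.
\]
Sum this over the gaps contained in $J$. At most two other components of $\mathbb{R}\setminus Z$ meet $J$, and each contributes at most $2r$. \hfill$\square$

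\subsubsection{Construction of the Function}
We treat the two upper bounds together, using a nonempty set $W\subseteq V$ and parameters $k,p,\gamma$.
\begin{itemize}
\item[(A)] For Theorem~\ref{thm:three}(ii), $W$ is the union of the free blocks of $\Pi_n$, and $k=n$, $p=1/(2n)$, $\gamma=\gamma(A)$.
\item[(B)] For Theorem~\ref{thm:sharp}, $W$ is the set of non-sinks, $k$ is the number of sinks, and $p=1$, $\gamma=\|A\|_\sharp$.
\end{itemize}
Fix a global law and $L>k/(p^2\gamma)$. It suffices to find $f\in\G_L$ and $x(0)$ for which the trajectory without disturbances is unbounded.

\step{1} We choose constants. Take, in this order, $\kappa$, $\beta$ and $\epsilon\in(0,1)$ with
\[
\frac k{p^2\gamma}<\kappa<L,\qquad \frac1p<\beta<\frac{p\gamma\kappa}k,\qquad \kappa<(1-\epsilon)L.
\]
Next take $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\frac{2\eta}{\gamma\kappa}\le\frac1{n^2},\qquad
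\Big(p-\frac1\beta\Big)\frac{\gamma\kappa}\eta-3\ge\frac k\epsilon.
\end{equation}
Put $B=(n+1)\beta/(\beta-1)$ and $\rho_N=\eta^N(N-1)!$. Stirling's formula gives $\lambda(\rho_N)/N\to1$. For a positive integer $T$ set
\[
\ell_t=\kappa(T+t),\qquad q_t=\eta(T+t).
\]
By the choice of $\beta$ and $\epsilon$, we can fix $T$ so large that $q_0\ge\max\{\beta,B\}$ and
\begin{align}
B+\beta\big(k(t+1)+1\big)&<p\gamma\ell_t&&\text{for all }t\ge0,\label{eq:T1}\\
L\lambda(\rho_N)&\ge\kappa\Big(\frac N{1-\epsilon}+1\Big)&&\text{for all }N\ge T.\label{eq:T2}
\end{align}

\step{2} We define functions $f_t$, sets $Z_t$ on which they are never changed again, and scales $r_t$. Start with
\[
f_{-1}=0,\qquad r_{-1}=\rho_T,\qquad Z_{-1}=[-r_{-1},r_{-1}],\qquad x_i(0)=4\beta i\,r_{-1}.
\]
Suppose that the history up to time $t$ has been constructed, so that the law determines $u(t)$. Define $r_t$ and a finite family of \emph{bumps} as follows.
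\begin{itemize}
\item[(A)] Let $r_t$ be the least of the numbers $\dist(x_i(t),Z_{t-1})$ for $i\in W$ and $|x_i(t)-x_j(t)|/2$ for $i,j\in V$ in different blocks of $\Pi_n$. Each free block $S$ has the bump
\[
\phi_S(\xi)=\Big(r_t-\min_{i\in S}|\xi-x_i(t)|\Big)^+.
\]
\item[(B)] Let $r_t=\max_{i\in W}\dist(x_i(t),Z_{t-1})$, attained at a node $i_t\in W$. There is one bump, $\phi(\xi)=(r_t-|\xi-x_{i_t}(t)|)^+$.
\end{itemize}
In both cases the bumps are piecewise linear and $1$-Lipschitz. They vanish on $Z_{t-1}$, and no two are positive at the same point. With coefficients $\theta_\phi\in[-1,1]$ still to be chosen, put
\begin{gather*}
f_t=f_{t-1}+\ell_t\sum_\phi\theta_\phi\phi,\qquad
Z_t=Z_{t-1}\cup[-r_t,r_t]\cup\bigcup_{i\in V}\big[x_i(t)-r_t,\,x_i(t)+r_t\big],\\
z(t+1)=f_t(x(t)),\qquad x(t+1)=Az(t+1)+u(t).
\end{gather*}
The set $Z_t$ does not depend on these coefficients.

At most $k$ of the added intervals miss $Z_{t-1}$. In case (A) this holds because $0\in Z_{t-1}$ and $k=n$. In case (B), the interval around each non-sink also meets $Z_{t-1}$, by the definition of $r_t$. Lemma~\ref{lem:gaps}(a) shows that $Z_t$ has at most $k(t+1)$ gaps and that
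\begin{equation}\label{eq:add}
\Phi(Z_t,r)\le\Phi(Z_{t-1},r)+k,\qquad r>0.
\end{equation}

\step{3} We choose the coefficients. Assume inductively that $r_s\ge\beta r_{s-1}$ for $0\le s\le t$, which holds for $t=0$ by the choice of $x(0)$. Summing the lengths of all the intervals gives
\begin{equation}\label{eq:meas}
|Z_t|\le2Br_t.
\end{equation}

\noindent{Claim.} Let $0<r\le q_tr_t$. Either some choice of coefficients gives $r_{t+1}\ge r$, or there is a bounded interval $J$ with
\begin{equation}\label{eq:J}
|J|\ge2\gamma\ell_tr_t,\qquad|J\cap Z_t^r|\ge p|J|.
\end{equation}

In case (B), take an arc from $i_t$ to a node $j\in W$. The weights have one sign, $\phi\ge0$, and $\phi(x_{i_t}(t))=r_t$. Hence $|(A\phi(x(t)))_j|\ge\gamma r_t$. As the coefficient varies, $x_j(t+1)$ thus sweeps an interval $J$ of length at least $2\gamma\ell_tr_t$. Either $J\subseteq Z_t^r$, or some point of $J$ gives $r_{t+1}\ge r$.

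In case (A), suppose that no interval satisfies \eqref{eq:J}. Since $\phi_S(x(t))=r_t\one_S$,
\[
x(t+1)=Af_{t-1}(x(t))+u(t)+\ell_tr_t\sum_S\theta_{\phi_S}A\one_S .
\]
Draw the coefficients independently and uniformly from $[-1,1]$. Let $i,j\in\{0,\dots,n\}$ lie in different blocks. By the definition of $\gamma(A)$, conditionally on all but a suitable one of the coefficients, $x_i(t+1)-x_j(t+1)$ is uniform on an interval of length at least $2\gamma\ell_tr_t$. Taking $j=0$ shows that each of the events $x_i(t+1)\in Z_t^r$, $i\in W$, has probability at most $p=1/(2n)$. For $i,j\in V$ in different blocks, the event $|x_i(t+1)-x_j(t+1)|<2r$ has probability at most
\[
\frac{4r}{2\gamma\ell_tr_t}\le\frac{2\eta}{\gamma\kappa}\le\frac1{n^2}.
\]
There are fewer than $n^2/2$ such unordered pairs. With positive probability none of these events occurs, and then $r_{t+1}\ge r$. This proves the claim.

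\medskip
For $r=\beta r_t$, the alternative \eqref{eq:J} is impossible. Indeed, Lemma~\ref{lem:gaps}(b), \eqref{eq:meas} and \eqref{eq:T1} give
\[
|Z_t^r|\le2Br_t+2\beta r_t\big(k(t+1)+1\big)<2p\gamma\ell_tr_t.
\]
So $r_{t+1}\ge\beta r_t$ can always be achieved. If $r_{t+1}\ge q_tr_t$ can be achieved, we choose the coefficients that way and call step $t$ \emph{fast}. Otherwise we choose them with $r_{t+1}\ge\beta r_t$ and call the step \emph{slow}. Since $q_t\ge\beta$, the induction continues in either case.

\subsubsection{Proof of Divergence}
The scales $r_t$ grow at least geometrically. This alone does not make the slopes $\ell_t$ admissible in $\G_L$, for which we need factorial growth. We obtain it by showing that each slow step uses up many gaps.

\step{1} We count the slow steps. Put $\Psi_t=\Phi(Z_t,q_tr_t)$. Then $\Psi_0\le k$. Since $q_{t+1}r_{t+1}\ge\beta q_tr_t$, inequality \eqref{eq:add} gives
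\[
\Psi_{t+1}\le\Phi(Z_t,\beta q_tr_t)+k\le\Psi_t+k.
\]
If step $t$ is slow, the claim provides an interval satisfying \eqref{eq:J} with $r=q_tr_t$. By Lemma~\ref{lem:gaps}(c), \eqref{eq:meas} and \eqref{eq:eta},
\[
\Psi_t-\Phi(Z_t,\beta q_tr_t)\ge\Big(p-\frac1\beta\Big)\frac{\gamma\ell_t}{q_t}-\frac B{q_t}-2\ge\frac k\epsilon.
\]
Thus $\Psi_{t+1}\le\Psi_t+k-k/\epsilon$ at a slow step. Because $\Psi_t\ge0$, at most $\epsilon(t+1)$ of the steps $0,\dots,t-1$ are slow.

\step{2} We bound the slopes. Let $F$ be the number of fast steps among $0,\dots,t-1$. By Step~1, $T+F\ge(1-\epsilon)(T+t)$. Since $q_s$ increases with $s$,
\[
r_t\ge\rho_T\prod_{s=0}^{F-1}q_s=\rho_{T+F}.
\]
Now \eqref{eq:T2} gives $L\lambda(r_t)\ge\kappa(T+t+1)=\ell_{t+1}$. With $N=T$ it also gives $L\lambda(r_{-1})\ge\ell_0$. Hence
\begin{equation}\label{eq:slope}
\ell_t\le L\lambda(r_{t-1}),\qquad t\ge0.
\end{equation}

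\step{3} We pass to the limit. The bumps of time $t$ vanish on $Z_{t-1}$. This set contains all earlier states, the supports of all earlier bumps, and the interval $[-r_{t-1},r_{t-1}]$. As $r_t\to\infty$, the limit $f=\lim_tf_t$ is a locally finite sum of multiples of bumps, no two of which are positive at the same point.

Where a bump of time $t$ is positive we have $|\xi|>r_{t-1}$. So \eqref{eq:slope} gives $|f'(\xi)|\le L\lambda(|\xi|)$ almost everywhere. Since $f$ is continuous and piecewise linear, it satisfies \eqref{eq:G} with $c=0$.

Finally, $f(x(t))=f_t(x(t))$ for every $t$. The constructed sequence is therefore the closed-loop trajectory of this one function $f\in\G_L$. Since $0\in Z_{t-1}$, it satisfies $\|x(t)\|\ge r_t\to\infty$. The threshold $k/(p^2\gamma)$ equals $4n^3/\gamma(A)$ in case (A) and $k/\|A\|_\sharp$ in case (B). This completes the proofs of Theorems~\ref{thm:three} and~\ref{thm:sharp}. \hfill$\square$

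\section{Conclusions}\label{sec:concl}
In the network model of Li and Shi, a critical Lipschitz constant for global feedback exists precisely when no nonempty set of columns of $A$ sums to zero. When some set does, and the network does not collapse, the limit of feedback moves to slopes of order $\log|x|/\log\log|x|$. With local information, infinite capacity requires a silent set within each strongly connected component.

Several questions remain. We have found $C_\lambda(A)$ exactly only for a special family within the middle class, and its value for Laplacians is open. Our controllers use exact cancellation of weights and measurements of the external states. It would be useful to know how fast $C(A)$ diverges as a set becomes nearly silent, and what replaces the column condition when only $x$ is measured. The local law also relies on reading the inputs of neighbors exactly, and we have not treated noisy readings.

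\section*{Appendix. Proof of Corollary \ref{cor:np}}
For an integer matrix, $\delta(A)$ is either zero or at least one. The dichotomy thus follows from Theorem~\ref{thm:global}. A silent set is a certificate for $C(A)=\infty$, so the problem is in NP.

For hardness we use Exact Cover, which is NP-complete \cite{Karp}: given nonempty subsets $E_1,\dots,E_m$ of a finite set, decide whether some of them partition it. Form the matrix with columns $\one_{E_1},\dots,\one_{E_m},-\one$. Make it square by repeating its first row or its first column as often as needed. All columns other than $-\one$ are nonnegative and nonzero. A set of columns is therefore silent exactly when it consists of $-\one$ and the indicators of a partition. By Theorem~\ref{thm:global}, the capacity is infinite if and only if an exact cover exists. \hfill$\square$

\end{document}
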